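\documentclass[aps,amsmath,amssymb]{revtex4}

\newtheorem{theorem}{Theorem}
\newcommand{\Cov}{\mathop{\rm Cov}}
\newcommand{\Var}{\mathop{\rm Var}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Correlations of the executed priorities in the Barab\'asi queuing model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Studies of the Barab\'asi queuing model describe which tasks stay in the list and for how long.
We ask what comes out of it. We consider the steady state, for any list length $L\ge 2$ and any
probability $0<p<1$ of selecting by priority. Compared with any single threshold, the executed
priorities are exactly independent coin tosses, even at the critical threshold. With two
thresholds they are correlated at every lag, they are not time reversible, and they determine
$L$ and $p$. For uniform priorities and fixed $p$, as the lag $t$ and $L$ grow, their
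autocovariance is a $t^{-3/2}$ term with the sign of $2p-1$ plus a positive term proportional to
$L^{-1}e^{-(1-p)t/L}$, up to an error $o(t^{-3/2}+L^{-1})$. Both amplitudes are explicit. In the
limit $L\to\infty$ we obtain the autocovariance at all lags. It is negative at every nonzero lag
if and only if $p\le 1/2$, and at $p=1/2$ its decay exponent is $2$ instead of $3/2$.
\end{abstract}

\maketitle

\section{Introduction}

People seldom carry out their tasks in the order in which these arrive. Barab\'asi proposed that
this reordering explains the heavy tails seen in the timing of correspondence and of other
activities~\cite{barabasi}. In his queuing model (BQM), a list holds $L$ tasks, each with a
priority. At every step one task is executed: with probability $p$ the one of highest priority,
and otherwise a uniformly chosen one. A new task with an independent random priority takes its
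place.

The model was solved for $L=2$ by V\'azquez~\cite{vazquez}, and its transient by Gabrielli and
Caldarelli~\cite{gc}. For arbitrary $L$, Anteneodo~\cite{anteneodo} solved the master equation for
the number of tasks above a threshold. She obtained the distributions of the ranked priorities
and found avalanches with exponent $3/2$ at the threshold $1-p$. Later work treats ergodicity and
other protocols~\cite{ksv}, and the waiting times for arbitrary $L$~\cite{atoms}. For queues of
variable length, the waiting times~\cite{gl} and the shape of the list near the
threshold~\cite{fs} are known. The autocorrelation of a single activity has been studied in a
different list model~\cite{vtk}.

However, the sequence of priorities of the executed tasks does not seem to have been studied.
It is all that an observer sees when the list itself is hidden. Since every task eventually
leaves, the sequence is a rearrangement of independent numbers, and its histogram says nothing
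about the protocol. Does its order reveal that the agent sets priorities? Does it show the
critical behavior of the list?

The closest earlier results belong to queuing theory. Burke's theorem says that the departures
from a stationary M/M/1 queue form a Poisson process, and it can be proved by time
reversal~\cite{burke}. In multiclass queues it applies to the customers above any given class,
a fact used in the study of multiclass fixed points~\cite{fm,tazrp}. Transforms of interdeparture
times are also known for priority queues with finitely many classes~\cite{he}. These works
concern stable queues of unbounded length. The BQM has a fixed length and a continuum of
priorities, which extends to both sides of a critical value.

In the present work we show that Burke's argument applies to the BQM at each threshold, and we
then calculate the correlations that it leaves undetermined. Let $Y_t$ be the priority executed at
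step $t$ in the steady state, let new priorities be uniform on $[0,1]$, and put $q=1-p$. Our main
result is that, for fixed $0<p<1$, as $t$ and $L$ tend to infinity at arbitrary relative rates,
\begin{equation}\label{main}
C_L(t)\equiv\Cov(Y_0,Y_t)=\frac{(2p-1)(pq)^{3/2}}{3\sqrt{\pi}}\,t^{-3/2}
+\frac{p^2q^3}{4L}\,e^{-qt/L}+o\bigl(t^{-3/2}+L^{-1}\bigr).
\end{equation}
The power-law tail therefore changes sign at $p=1/2$, a value that plays no special role for the
avalanches.

Section~\ref{sec:one} deals with a single threshold. Section~\ref{sec:two} gives an exact formula
for two thresholds, valid for all $L\ge2$. In Sec.~\ref{sec:long} we prove Eq.~(\ref{main}) and
its extension to smooth functions of the priorities. In Sec.~\ref{sec:inf} we calculate
$\lim_{L\to\infty}C_L(t)$ at every lag, which settles the case $p=1/2$ in that limit. We close with
some comments.

\section{Single threshold}\label{sec:one}

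Throughout, $L\ge2$, $0<p<1$ and $c=q/L$. At step $t$ a task of priority $X_t$ joins the $L-1$ old
tasks, and then the task of priority $Y_t$ is executed. The list has a unique steady
state~\cite{ksv}, to which all averages $\langle\cdot\rangle$ refer. We take $X_t$ uniform on
$[0,1]$. Any continuous distribution reduces to this case, because only the order of the
priorities matters. In particular, $12\,C_L(t)$ is the Spearman rank autocorrelation for every such
distribution.

For $0<v<1$, call a task $v$-high if its priority exceeds $1-v$. The critical threshold is then
$v=p$. Let $\xi^v_t$ and $\eta^v_t$ be the indicators that the new task and the executed task are
$v$-high. Let $n^v_t$ and $m^v_t$ be the numbers of $v$-high tasks just before and just after the
execution. We omit the level when it is $v$. Thus
\begin{equation}\label{balance}
n_t=m_{t-1}+\xi_t=m_t+\eta_t .
\end{equation}
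Given the list and its whole past, $\eta_t=1$ with probability $W_{n_t}$, where
\begin{equation}
W_0=0,\qquad W_n=p+cn\quad(1\le n\le L).
\end{equation}
Hence $m_t$ is a Markov chain on $\{0,\dots,L-1\}$ with transition matrix
$\mathbf M=\mathbf A\mathbf D$. The arrival and execution matrices have the non-null elements
$A_{jj}=1-v$, $A_{j,j+1}=v$, $D_{nn}=1-W_n$ and $D_{n,n-1}=W_n$. The product in the other order
gives the master equation of Ref.~\cite{anteneodo}.

The steady distribution $\pi_j=\pi_j(v)$ of $m_t$ satisfies detailed balance,
\begin{equation}\label{flux}
F_j\equiv v\pi_{j-1}(1-W_j)=(1-v)\pi_jW_j\qquad(1\le j\le L-1),
\end{equation}
that is,
\begin{equation}\label{ratio}
\frac{\pi_j}{\pi_{j-1}}=\theta\,\frac{1-j/L}{1+qj/(pL)},\qquad
\theta=\theta(v)=\frac{qv}{p(1-v)} .
\end{equation}
We set $\pi_j=0$ outside $0\le j\le L-1$. By Eq.~(\ref{ratio}), $\pi_0(v)$ is a strictly
decreasing rational function. It equals $O_1(1-v)$, where $O_1$ is the cumulative distribution of
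the largest old priority found in Ref.~\cite{anteneodo}.

The distribution of $n_t$ is $P_n=(1-v)\pi_n+v\pi_{n-1}$, and Eq.~(\ref{flux}) gives
\begin{equation}\label{adjoint}
P_{j+1}W_{j+1}=v\pi_j,\qquad P_j(1-W_j)=(1-v)\pi_j .
\end{equation}
The left-hand sides are the probabilities of $(m_t,\eta_t)=(j,1)$ and $(j,0)$. Suppose that
$m_{t-1}$ is independent of $\eta_1,\dots,\eta_{t-1}$. By the Markov property, so is the pair
$(m_t,\eta_t)$, and by Eq.~(\ref{adjoint}) its two components are independent of each other.
Induction on $t$ gives the following form of Burke's theorem.

\begin{theorem}\label{th:burke}
For all $L\ge2$, $0<p<1$ and $0<v<1$, the steady state variables $\eta^v_t$ are independent, each
with mean $v$. Moreover, $\eta^v_t$ is independent of $m^v_t$.
\end{theorem}

In particular, $Y_t$ is uniform. An observer who labels the executed tasks as urgent or not urgent
cannot distinguish the BQM from random selection, wherever the dividing line is drawn.

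\section{Two thresholds}\label{sec:two}

The basic quantity is now
\begin{equation}
K_t(u,v)=\Cov(\eta^u_0,\eta^v_t),\qquad t\ge1 .
\end{equation}
We first separate its dependence on time. The conditional mean of $\eta_t-v$, given everything up
to step $0$, is a function $g_t(m_0)$. With $\iota(j)=j$, Eq.~(\ref{balance}) gives
\begin{equation}\label{gt}
g_1=\mathbf AW-v=(1-\mathbf M)\iota,\qquad g_t=\mathbf M^{t-1}g_1 .
\end{equation}
Write $\nabla g(j)=g(j)-g(j-1)$. Directly from the matrix elements,
\[
\nabla\mathbf Ag(j)=(1-v)\nabla g(j)+v\nabla g(j+1),\qquad
\nabla\mathbf Dg(n)=(1-W_n)\nabla g(n)+W_{n-1}\nabla g(n-1).
\]
Therefore $\nabla\mathbf M=\mathbf T\nabla$, where $\mathbf T$ is the matrix of a killed chain on
$\{1,\dots,L-1\}$. This chain moves from $j$ to $n=j+\xi$. It then steps down with probability
$W_{n-1}$, stays with probability $1-W_n$, and is killed with probability $W_n-W_{n-1}\ge c$. It
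describes the rank of a tagged task of priority $1-v$, and killing is the execution of that task
(compare Ref.~\cite{atoms}).

Let $\tau_j$ be the killing time when the chain starts from $j$. Since $\nabla g_1(j)$ is the
probability of being killed at the first step, $\nabla g_t(j)=\Pr(\tau_j=t)\equiv d_t(j)$.
Consequently
\begin{equation}\label{Kk}
K_t(u,v)=\sum_{j=1}^{L-1}k_j(u,v)\,d_t(j),\qquad
k_j(u,v)=\Cov\bigl(\eta^u_0,\one\{m^v_0\ge j\}\bigr).
\end{equation}

For $u>v$ the coefficients $k_j$ can be found exactly. Call a task low if it is not $u$-high, and
define the row vectors
\[
\nu_j=\Pr(\eta^u_t=0,\;m^v_t=j),\qquad
\gamma_j=\bigl\langle (L-1-m^u_t)\,\one\{m^v_t=j\}\bigr\rangle,\qquad
\ell_n=\bigl\langle (L-n^u_t)\,\one\{n^v_t=n\}\bigr\rangle .
\]
The last two count low tasks, and $\gamma_{L-1}=\ell_L=0$. They satisfy
\begin{equation}\label{closed}
\ell=\gamma\mathbf A+(1-u)\pi,\qquad
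\nu=c\,\ell+p(1-u)\pi_0(u)\,e_0,\qquad
\gamma=\ell\,\mathbf D-\nu ,
\end{equation}
where $e_0$ is the unit vector at $j=0$ and vanishing components of index $L$ are dropped. The first
equation accounts for the arrival. The second says that a low task is executed either at random,
or by priority when all $L$ tasks are low. The third follows from
$L-1-m^u_t=L-n^u_t-(1-\eta^u_t)$.

After division by $1-u$, the level $u$ enters the coefficients of Eqs.~(\ref{closed}) only through
$\pi_0(u)$. The equations also hold at $u=v$, where $\nu/(1-v)=\pi$ by Theorem~\ref{th:burke}.
Let $\tilde\nu$ and $\tilde\gamma$ be $\nu/(1-u)$ and $\gamma/(1-u)$ minus their values at $u=v$.
With $\alpha=p[\pi_0(v)-\pi_0(u)]$, subtraction gives
\begin{equation}\label{diff}
\tilde\nu=c\,\tilde\gamma\mathbf A-\alpha e_0,\qquad
\tilde\gamma\,(1-\mathbf M+c\mathbf A)=\alpha e_0,\qquad \tilde\gamma_{L-1}=0 .
\end{equation}
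On $\{0,\dots,L-2\}$ the matrix $\mathbf M-c\mathbf A$ is non-negative with row sums $1-c$, so the
solution is unique.

To find it, consider the tails $\bar\pi_j=\sum_{i>j}\pi_i$ and $\bar P_j=\sum_{i>j}P_i$. For
$j\ge1$ one has $(\bar\pi\mathbf A)_j=\bar P_j$ and $W_j+c=W_{j+1}$. Hence
\[
\bigl(\bar\pi(\mathbf M-c\mathbf A)\bigr)_j=\bar P_j(1-W_{j+1})+\bar P_{j+1}W_{j+1}
=\bar P_j-v\pi_j=\bar\pi_j .
\]
Thus $\bar\pi(1-\mathbf M+c\mathbf A)$ is a multiple of $e_0$. Summing its components shows that
the multiple is $c\langle m\rangle$. It follows that
$\tilde\gamma=\alpha\bar\pi/(c\langle m\rangle)$, and that
$\tilde\nu_j=\alpha\bar P_j/\langle m\rangle$ for $j\ge1$. Since
$k_j=-(1-u)\sum_{i\ge j}\tilde\nu_i$, we arrive at
\begin{equation}\label{kj}
k_j(u,v)=-p(1-u)[\pi_0(v)-\pi_0(u)]\,G_j(v),\qquad
G_j=\frac{1}{\langle m\rangle}\sum_{i\ge0}(i+v)\pi_{j+i}\qquad(u>v).
\end{equation}
Equivalently $G_j=\langle(n-j)^+\rangle/\langle m\rangle$, where $y^\pm=\max(\pm y,0)$. This shows
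that $0<G_j\le1$ for $1\le j\le L-1$.

The opposite order of the levels is constrained by a sum rule. Since $\sum_td_t(j)=1$,
Eq.~(\ref{Kk}) gives
\begin{equation}\label{J}
J(u,v)\equiv\sum_{t\ge1}K_t(u,v)=\sum_jk_j(u,v)=\Cov(\eta^u_0,m^v_0).
\end{equation}
Calculate $\Cov(n^u_0,n^v_0)$ from each of the two expressions in Eq.~(\ref{balance}). The terms
$\Cov(m^u,m^v)$ agree by stationarity. Also $\Cov(\xi^u_0,\xi^v_0)=\Cov(\eta^u_0,\eta^v_0)$,
because $X_0$ and $Y_0$ are both uniform. The new task is independent of the old ones, so what
remains is $J(u,v)+J(v,u)=0$. We have proved the following.

\begin{theorem}\label{th:two}
Let $L\ge2$, $0<p<1$ and $0<v<u<1$. In the steady state, at every lag $t\ge1$,
\begin{equation}\label{Kexact}
K_t(u,v)=-p(1-u)\,[\pi_0(v)-\pi_0(u)]\sum_{j=1}^{L-1}G_j(v)\,d_t(j)<0 .
\end{equation}
In the opposite order, $\sum_{t\ge1}K_t(v,u)=-\sum_{t\ge1}K_t(u,v)>0$. In particular, the sequence
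$Y_t$ is neither independent nor time reversible.
\end{theorem}

The distribution of $(Y_0,Y_1)$ already determines the model. At fixed $v$, Eq.~(\ref{Kexact})
gives the rational function $\pi_0(u)$ up to an affine transformation, which is fixed by
$\pi_0(0)=1$ and $\pi_0(1)=0$. By Eq.~(\ref{ratio}), the zero at $u=1$ has order $L-1$. The slope
at $u=0$ is $1-1/W_1$, and this then gives $p$.

\section{Long lists}\label{sec:long}

Let $f$ and $h$ be continuously differentiable on $[0,1]$, and put $\varphi(u)=f'(1-u)$ and
$\psi(v)=h'(1-v)$. Since $f(Y_t)=f(0)+\int_0^1\varphi(u)\eta^u_t\,du$,
\begin{equation}\label{double}
\Cov\bigl(f(Y_0),h(Y_t)\bigr)=\int_0^1dv\,\psi(v)\int_0^1du\,\varphi(u)K_t(u,v).
\end{equation}
Denote by $f_-$ and $f_+$ the averages of $f$ over $[0,q]$ and $[q,1]$, and likewise for $h$.
Integration by parts gives
\begin{equation}\label{parts}
\frac1p\int_0^pu\varphi(u)\,du=f_+-f(q),\qquad
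\frac1q\int_p^1(1-u)\varphi(u)\,du=f(q)-f_- .
\end{equation}
We let $t,L\to\infty$ with $p$, $f$ and $h$ fixed. Put
\[
\beta=p-v,\qquad \delta=L^{-2/5},\qquad \sigma^2=2pq ,
\]
and let $Z$ be a standard normal variable. We shall split the integral over $v$ at $p+\delta$.

\subsection{Uniform bounds}

The constants implied by $O(\cdot)$ in this subsection depend only on $p$, $f$ and $h$.

For $v<p$ the ratios (\ref{ratio}) are at most $\theta$, and $1-\theta=\beta/[p(1-v)]$. Hence $m$
is stochastically smaller than a geometric variable of ratio $\theta$, and
$\Var m=O(\beta^{-2})$. For $v=p+\delta$ and $j\le p\delta L$, the ratios are at least
$(1+4\delta)(1-\delta)\ge1+\delta$ when $L$ is large. Therefore
\begin{equation}\label{small}
\pi_0(v)\le(1+\delta)^{-\lfloor p\delta L\rfloor}\qquad(v\ge p+\delta),
\end{equation}
which is smaller than any power of $1/L$.

Equation~(\ref{adjoint}) says that $P_nD_{nj}=\pi_jA_{jn}$, so $\mathbf D$ is the adjoint of
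$\mathbf A$. Thus $\mathbf M$ is self-adjoint and non-negative on $\ell^2(\pi)$. Because
$\nabla\mathbf M=\mathbf T\nabla$, each eigenvalue $\lambda\neq1$ of $\mathbf M$ is an eigenvalue
of $\mathbf T$, and so $0\le\lambda\le1-c$.

There is a second bound when $v<p$. Let $\zeta_k$ be the indicator that step $k$ selects by
priority, and put
\begin{equation}\label{walk}
S_t=\sum_{k=1}^t(\zeta_k-\xi_k).
\end{equation}
This walk steps up with probability $p(1-v)$ and down with probability $qv$, so its drift is
$\beta$. As long as the tagged task is in the list, its rank is at most $j-S_t$. Hoeffding's
inequality~\cite{hoeffding}, applied to the $2t$ independent indicators, states that
$\Pr(S_t\le\beta t-y)\le e^{-y^2/t}$ for $y\ge0$. Since $\Pr(\tau_j>t)\le\Pr(S_t<j)$, the spectral
radius of $\mathbf T$ is at most $e^{-\beta^2}$.

The Dirichlet form of the chain is $(g,(1-\mathbf M)g)_\pi=\sum_jF_j[\nabla g(j)]^2$. Let $\mu$ be
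the spectral measure of $\iota$ multiplied by $1-\lambda$. Its mass is $\sum_jF_j\le v$, so
$\Var m=\int(1-\lambda)^{-1}d\mu=O(L)$ for every $v$. Put $E=\exp[-(\beta^+)^2t/4]$. For $t\ge4$
we have $\lambda^{t-1}\le E\lambda^{t/2}$ on the support of $\mu$, and Eq.~(\ref{gt}) yields
\begin{align}
\chi_t\equiv\sum_jF_jd_t(j)&=\int\lambda^{t-1}(1-\lambda)\,d\mu=O(vE/t),\label{b1}\\
\sum_jF_jd_t(j)^2&=\int\lambda^{2t-2}(1-\lambda)^2\,d\mu=O(t^{-2}),\label{b2}\\
\|g_{t+1}-g_t\|_{\ell^2(\pi)}^2&=\int\lambda^{2t-2}(1-\lambda)^3\,d\mu=O(E^2t^{-3}).\label{b3}
\end{align}
The first line also shows that $\chi_t$ is non-increasing in $t$.

These bounds let us treat the order $u<v$, which Eq.~(\ref{Kexact}) does not cover. An arrival
affects the event $m_0\ge j$ by the amount
\[
\Cov(\xi^v_0,\one\{m^v_0\ge j\})=v\pi_{j-1}(1-W_j)=F_j ,
\]
so $\Cov(\xi^v_0,\eta^v_t)=\chi_t$. The conditional law of $m^v_0$ given $X_0$ depends only on
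$\xi^v_0$. Hence $\Cov(\xi^u_0,\eta^v_t)=(u/v)\chi_t$. Substituting
$\eta^u_0=\xi^u_0+m^u_{-1}-m^u_0$ and using stationarity, we get
\begin{equation}\label{other}
K_t(u,v)=\frac uv\,\chi_t+\Cov\bigl(m^u_0,(g_{t+1}-g_t)(m^v_0)\bigr)\qquad(u<v).
\end{equation}
By Eq.~(\ref{b3}), the last term is $O(Et^{-3/2}\sqrt{\Var m^u})$. Its integral over $u<v<p$ is at
most of order
\[
t^{-3/2}\int_0^pe^{-\beta^2t/4}\ln(p/\beta)\,d\beta=O(t^{-2}\ln t).
\]
For $p<v<p+\delta$ we use the geometric bound on the variance when $u<p-\delta$, and the bound
$O(L)$ otherwise. The integral over this strip is then
$O\bigl(t^{-3/2}\delta(\ln L+\delta\sqrt L)\bigr)$. Both contributions are $o(t^{-3/2})$.

Combining Eqs.~(\ref{Kexact}) and (\ref{other}), the part of Eq.~(\ref{double}) with $v<p+\delta$
equals
\begin{equation}\label{reduced}
\int_0^{p+\delta}\psi(v)H_t(v)\,dv+o(t^{-3/2}),\qquad H_t(v)=\sum_jF_jB_jd_t(j),
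\end{equation}
where
\begin{equation}\label{Bj}
B_j=\frac1v\int_0^vu\varphi(u)\,du
-\frac{pG_j}{F_j}\int_v^1(1-u)[\pi_0(v)-\pi_0(u)]\varphi(u)\,du .
\end{equation}
The quotient
\begin{equation}\label{GF}
\frac{G_j}{F_j}=\frac{1}{(1-v)W_j\langle m\rangle}\sum_{i\ge0}(i+v)\frac{\pi_{j+i}}{\pi_j}
\end{equation}
decreases with $j$, because the ratios (\ref{ratio}) decrease and $W_j$ increases. Since $G_1\le1$
and $F_1=v\pi_0(q-c)$, it follows that
\begin{equation}\label{GFbound}
\pi_0G_j/F_j\le\frac{2}{qv}.
\end{equation}
Thus $B_j=O(1/v)$, and Eq.~(\ref{b1}) gives
\begin{equation}\label{Hbound}
H_t(v)=O(E/t).
\end{equation}
The range $p<v<p+\delta$ therefore contributes $O(\delta/t)$ to Eq.~(\ref{reduced}). This is
negligible, because
\[
\delta/t=L^{-1/15}\,(t^{-3/2})^{2/3}(L^{-1})^{1/3}=o(t^{-3/2}+L^{-1}).
\]

\subsection{Levels above the critical threshold}

By Eq.~(\ref{Hbound}), the range $v<p$ contributes $O(t^{-3/2})$. If $t/L$ stays away from zero,
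this is $o(1/L)$ and no finer estimate is needed. Passing to subsequences, we may therefore assume
that $t/L\to0$.

Fix $b>0$ and take $\beta=b/\sqrt t$. Constants may now depend on $b$. For fixed $N$,
Eq.~(\ref{ratio}) gives $\pi_{j+i}/\pi_j=\theta^i[1+O(t/L)]$ uniformly in $i,j\le N\sqrt t$. The
upper bound $\theta^i$ holds for all $i$ and $j$. Using $1-\theta\sim\beta/(pq)$ in
Eqs.~(\ref{flux}) and (\ref{GF}), we find
\begin{equation}\label{local}
\pi_0\sim\frac{\beta}{pq},\qquad \langle m\rangle\sim\frac{pq}{\beta},\qquad
F_j\sim\beta\theta^j,\qquad \frac{G_j}{F_j}\sim\frac1\beta ,
\end{equation}
uniformly in $j\le N\sqrt t$. Also $F_j=O(\beta\theta^j)$ for all $j$, so the total weight $F_j$ of
the indices $j>N\sqrt t$ is uniformly small when $N$ is large. By Eq.~(\ref{small}),
\[
\int_v^1\pi_0(u)\,du\le(\beta+\delta)\pi_0(v)+\pi_0(p+\delta)=o(\pi_0(v)).
\]
Equations~(\ref{Bj}) and (\ref{parts}) now show that $B_j\to B\equiv f_++f_--2f(q)$, uniformly in
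$j\le N\sqrt t$. The $B_j$ are bounded, so $\sum_jF_j(B_j-B)^2\to0$. The Cauchy--Schwarz inequality
and Eq.~(\ref{b2}) give
\begin{equation}\label{HB}
tH_t(v)=B\,t\chi_t+o(1).
\end{equation}

It remains to evaluate $\chi_t$. Let $\tau^\infty_j$ be the first time at which the walk
(\ref{walk}) reaches $j$. We use the hitting time theorem~\cite{hitting}: for a walk started at
$0$, with independent identically distributed integer steps not exceeding $1$, one has
$\Pr(\tau^\infty_j=k)=(j/k)\Pr(S_k=j)$. Exchanging up and down steps gives
$\theta^j\Pr(S_k=j)=\Pr(S_k=-j)$. Hence
\begin{equation}\label{hit}
\theta^j\Pr(\tau^\infty_j=k)=\frac jk\Pr(S_k=-j),\qquad
\sum_{j\ge1}\theta^j\Pr(\tau^\infty_j=k)=\frac{\langle S_k^-\rangle}{k}.
\end{equation}

We compare $\tau_j$ with $\tau^\infty_j$ up to time $st$, for fixed $s>0$ and $j\le N\sqrt t$.
Until its execution the tagged task has rank $j-S_k-V_k$, where $V_k$ counts the random selections
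of tasks above it. Such a selection occurs at step $k$ with conditional probability at most
$c(j+|S_{k-1}|)$. Their mean number up to time $st$ is thus $O(t^{3/2}/L)=o(\sqrt t)$. The
probability that the tagged task itself is selected at random by that time is at most $cst=o(1)$.
If instead it is selected by priority at step $k$, then $S_k=j-V_{k-1}$. For $\epsilon>0$ and
$i=\lceil\epsilon\sqrt t\,\rceil$, it follows that
\[
\Pr(\tau^\infty_{j-i}>st)-o(1)\le\Pr(\tau_j>st)\le\Pr(\tau^\infty_j>st),
\]
uniformly in $i<j\le N\sqrt t$. Multiply by $F_j$ and sum over $j$. The indices $j\le i$ have
weight $O(\epsilon)$, and the shift of index costs a factor $\theta^i=1-O(\epsilon)$. Letting
$\epsilon\to0$ and $N\to\infty$ after $t\to\infty$, Eqs.~(\ref{local}) and (\ref{hit}) give
\[
\sum_{k>st}\chi_k=\beta\sum_{k>st}\frac{\langle S^-_k\rangle}{k}+o(1).
\]
For $k\sim st$, the variable $S_k/\sqrt t$ converges in law to $bs+\sigma\sqrt s\,Z$ and has bounded
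second moment. Therefore, for $0<s_1<s_2$,
\[
\sum_{s_1t<k\le s_2t}\chi_k\to\int_{s_1}^{s_2}b\,\bigl\langle(\sigma\sqrt s\,Z-bs)^+\bigr\rangle
\frac{ds}{s}.
\]
Since $\chi_k$ is monotone, the intervals $(1-\epsilon,1)$ and $(1,1+\epsilon)$ bound $t\chi_t$ from
above and below. We conclude that $t\chi_t\to b\langle(\sigma Z-b)^+\rangle$.

By Eq.~(\ref{Hbound}), $tH_t$ is bounded by a fixed multiple of $e^{-b^2/4}$. Dominated convergence
and Eq.~(\ref{HB}) then give
\begin{equation}\label{critical}
t^{3/2}\int_0^p\psi H_t\,dv\to\psi(p)B\int_0^\infty b\,\langle(\sigma Z-b)^+\rangle\,db
=\psi(p)B\,\frac{\sigma^3\langle(Z^+)^3\rangle}{6}
=h'(q)B\,\frac{2(pq)^{3/2}}{3\sqrt\pi}.
\end{equation}

\subsection{Levels below the critical threshold}

For $v>p+\delta$ the chain almost never visits $0$, and away from $0$ its drift is linear. Put
$\bar\iota=\iota-\langle m\rangle$ and $r(j)=p(1-v)(\one\{j=0\}-\pi_0)$. As $g_1$ has zero mean,
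Eq.~(\ref{gt}) reads
\[
g_1=c\bar\iota-r,\qquad \mathbf M\bar\iota=(1-c)\bar\iota+r .
\]
In the norm of $\ell^1(\pi)$, $\mathbf M$ is a contraction and $\|r\|\le2\pi_0$. Iterating gives
$\|g_t-c(1-c)^{t-1}\bar\iota\|\le4\pi_0$. By Eq.~(\ref{J}), for all $u$, $v$ and $t$,
\begin{equation}\label{bulk}
\bigl|K_t(u,v)-c(1-c)^{t-1}J(u,v)\bigr|\le4\pi_0(v).
\end{equation}

The function $J$ is known exactly. It is antisymmetric, and by Eq.~(\ref{kj})
\[
J(u,v)=p(1-v)[\pi_0(u)-\pi_0(v)]\sum_jG_j(u)\qquad(u<v).
\]
Equation~(\ref{GFbound}) and $\sum_jF_j(u)\le u$ show that $|J|\le2/q$. If $u$ and $v$ both exceed
$p$, then $|J|\le L\pi_0(\min(u,v))\to0$. At a fixed level $u<p$, Eq.~(\ref{ratio}) gives, with
geometric domination,
\begin{equation}\label{geom}
\pi_j(u)\to[1-\theta(u)]\,\theta(u)^j,\qquad G_j(u)\to\frac up\,\theta(u)^{j-1}.
\end{equation}
Hence $J(u,v)\to u(1-v)$ for $u<p<v$. By Eqs.~(\ref{small}) and (\ref{bulk}), the part of
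Eq.~(\ref{double}) with $v>p+\delta$ is
\[
c(1-c)^{t-1}\int_0^pu\varphi(u)\,du\int_p^1(1-v)\psi(v)\,dv+o(1/L).
\]
Here $(1-c)^{t-1}-e^{-ct}\to0$ uniformly in $t$. Using Eq.~(\ref{parts}) and adding the
contribution (\ref{critical}), we obtain the main result.

\begin{theorem}\label{th:main}
Fix $0<p<1$ and continuously differentiable functions $f,h$ on $[0,1]$. In the steady state, as
$t\to\infty$ and $L\to\infty$ at arbitrary relative rates,
\begin{align}
\Cov\bigl(f(Y_0),h(Y_t)\bigr)={}&\frac{2(pq)^{3/2}}{3\sqrt\pi}\,
[f_++f_--2f(q)]\,h'(q)\;t^{-3/2}\nonumber\\
&+\frac{pq^2}{L}\,[f_+-f(q)]\,[h(q)-h_-]\;e^{-qt/L}+o\bigl(t^{-3/2}+L^{-1}\bigr).
\end{align}
\end{theorem}

For $f(x)=h(x)=x$ one has $f_+-f(q)=p/2$ and $f(q)-f_-=q/2$, which gives Eq.~(\ref{main}). The
factor $p/2-q/2$ can be read as a competition between two effects. A high executed priority
suggests that a high task has just arrived, which adds to the backlog above the critical threshold.
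It also suggests that the step selected by priority, which reduces that backlog.

The two terms of Eq.~(\ref{main}) are comparable when $t$ is of order $L^{2/3}$, well before the
cutoff time $L/q$. For $p<1/2$ they have opposite signs. If $t\sim aL^{2/3}$ and $L$ is large, then
$C_L(t)$ is negative for $0<a<a_*$ and positive for $a>a_*$, where
\begin{equation}
a_*=\frac1q\left[\frac{16(1-2p)^2}{9\pi p}\right]^{1/3}.
\end{equation}

\section{Infinite list}\label{sec:inf}

We now let $L\to\infty$ at a fixed lag in $C_L(t)=\int_0^1\!\int_0^1K_t(u,v)\,du\,dv$. Levels $v>p$
do not contribute, by Eqs.~(\ref{small}) and (\ref{bulk}). For $v<p$ we have
$d_t(j)\to\Pr(\tau^\infty_j=t)$ and $|k_j|\le\Pr(m\ge j)\le\theta^j$. It is therefore enough to find
the limit of each $k_j$ in Eq.~(\ref{Kk}).

For $u>v$, Eqs.~(\ref{kj}) and (\ref{geom}) give
\begin{equation}\label{kinf}
k_j\to-(u-v)\,\theta^j\quad(v<u<p),\qquad
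k_j\to-\frac{1-u}{q}\,\beta\theta^j\quad(u>p),
\end{equation}
so that $\int_v^1k_j\,du\to-\beta(1-v)\theta^j/2$.

For $u<v$ we use the kernel method, as is usual for queues with two priority
classes~\cite{kernel}. The steady laws of $(m^u,m^v)$ are tight, by geometric domination. Any limit
point is stationary for the dynamics $\eta^u=\zeta\one\{n^u>0\}$, $\eta^v=\zeta\one\{n^v>0\}$. The
calculation below gives the same $k_j$ for every limit point, so it also proves convergence.

For $0<z<1$ and $0<s\le1$, define in the limit
\[
Q=\bigl\langle s^{m^u}z^{m^v-m^u}\bigr\rangle,\qquad
\Phi(u)=\bigl\langle\zeta_0\,\one\{n^u_0=0\}\,z^{m^v_0}\bigr\rangle .
\]
An arrival multiplies $Q$ by $\Lambda=1-v+us+(v-u)z$. Since $\Pr(\zeta=1,\,n^v=0)=\beta$, we have
$\langle\zeta\one\{n^u=0\}z^{n^v}\rangle=z\Phi+(1-z)\beta$. Separate the cases $\zeta=0$, $\zeta=1$
with $n^u>0$, and $\zeta=1$ with $n^u=0$. Stationarity gives
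$Q=q\Lambda Q+[p\Lambda Q-z\Phi-(1-z)\beta]/s+\Phi$, or
\begin{equation}\label{kernel}
[\,s-\Lambda(p+qs)\,]\,Q=(s-z)\Phi(u)-(1-z)\beta .
\end{equation}
This also holds at $u=0$, where $n^u=0$ always.

Put $\kappa=p+qz$ and $w_0=v/(p-v\kappa)$. The bracket in Eq.~(\ref{kernel}) vanishes on the curve
\begin{equation}\label{curve}
s=\frac{1+wz}{1+w},\qquad u=(1+w)\Bigl(v-\frac{pw}{1+\kappa w}\Bigr),\qquad 0\le w\le w_0,
\end{equation}
because there $\Lambda$ and $s/(p+qs)$ both equal $1-(1-z)pw/(1+\kappa w)$. Along the curve,
$v-u=w[p(1+w)/(1+\kappa w)-v]$ increases from $0$ to $v$. Each $u\in[0,v]$ thus corresponds to one
$w$, and Eq.~(\ref{kernel}) gives $\Phi(u)=\beta(1+w)$.

Now $\langle\eta^u_0z^{m^v_0}\rangle=\Phi(0)-\Phi(u)=\beta(w_0-w)$, while
$\langle z^{m^v}\rangle=\beta w_0/v$. Since $\int_0^vw\,du=\int_0^{w_0}u\,dw$,
\[
\int_0^v\Cov(\eta^u_0,z^{m^v_0})\,du=\beta\,U(v),\qquad
U(v)=\frac{vw_0}{2}-\int_0^{w_0}u\,dw .
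\]
We differentiate with respect to $v$. In Eq.~(\ref{curve}), $\partial_vu=1+w$ at fixed $w$, and
$u=0$ at $w=w_0$. Also $v\,\partial_vw_0=w_0+\kappa w_0^2$. Therefore
\[
U'(v)=-\frac{1-\kappa}{2}\,w_0^2=-(1-z)\,\frac{v^2}{2p}\,\partial_v\sum_{j\ge1}z^{j-1}\theta^j ,
\]
where the last step uses $w_0^2=v^2\partial_vw_0/p$ and $qw_0=\theta/(1-\theta z)$. On the other
hand, $U(0)=0$ and $\Cov(\eta^u_0,z^{m^v_0})=-(1-z)\sum_{j\ge1}z^{j-1}k_j$. Comparing coefficients,
\[
\int_0^vk_j\,du=\frac{\beta}{2p}\int_0^vu^2\,d[\theta(u)^j].
\]
We integrate by parts and add the contribution of Eq.~(\ref{kinf}). The result is
$\int_0^1k_j\,du=\beta\theta^ja_j(v)$, with
\begin{equation}\label{aj}
a_j(v)=\frac{v^2-p(1-v)}{2p}-\frac1p\int_0^vu\left[\frac{u(1-v)}{v(1-u)}\right]^jdu .
\end{equation}
Equations~(\ref{Kk}) and (\ref{hit}) then give, for every $t\ge1$,
\begin{equation}\label{Cinf}
C_\infty(t)\equiv\lim_{L\to\infty}C_L(t)
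=\frac1t\int_0^pdv\,(p-v)\sum_{j=1}^tj\,a_j(v)\Pr(S_t=-j).
\end{equation}
Here $S_t$ is the difference of independent binomial variables with parameters $(t,p)$ and $(t,v)$.
If $p\le1/2$, then $v^2<p^2\le pq<p(1-v)$, so every $a_j(v)$ is negative.

To find the decay, note that the first term of Eq.~(\ref{aj}) equals
$(2p-1)/2-3\beta/2+\beta^2/(2p)$. In the second, the substitution $y=[\theta(u)/\theta(v)]^j$ turns
$j$ times the integral into $\int_0^1u^2(1-u)\,dy$. This quantity lies in $[0,1]$, and it tends to
$p^2q$ when $j\to\infty$ and $v\to p$. Take again $\beta=b/\sqrt t$. Hoeffding's inequality gives
$\Pr(S_t<0)\le e^{-b^2}$ and $\langle S_t^-\rangle\le\sqrt t\,e^{-b^2}$, so the central limit
theorem can be applied under the integral over $b$.

The constant $(2p-1)/2$ produces the integral already evaluated in Eq.~(\ref{critical}). The
remaining terms, multiplied by $t^2$, tend to
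\[
-\frac32\int_0^\infty b^2\langle(\sigma Z-b)^+\rangle\,db-pq\int_0^\infty b\Pr(\sigma Z>b)\,db
=-\frac{3\sigma^4}{16}-\frac{pq\,\sigma^2}{4}=-\frac54\,p^2q^2 .
\]
At $p=1/2$ they are the only terms present. This proves the following.

\begin{theorem}\label{th:inf}
For $0<p<1$ and uniform priorities, the steady autocovariance converges as $L\to\infty$, at each lag
$t\ge1$, to the expression (\ref{aj})--(\ref{Cinf}). As $t\to\infty$,
\begin{equation}
C_\infty(t)\sim\left\{\begin{array}{ll}
\dfrac{(2p-1)(pq)^{3/2}}{3\sqrt\pi}\;t^{-3/2}, &\mbox{if $p\neq1/2$},\\[3mm]
-\dfrac{5}{64}\;t^{-2}, &\mbox{if $p=1/2$}.
\end{array}\right.
\end{equation}
Moreover, $C_\infty(t)<0$ for all $t\ge1$ if and only if $p\le1/2$.
\end{theorem}

The antisymmetry of $J$ provides a check, since it implies $\sum_{t\ge1}C_L(t)=0$ for every finite
$L$. Summing $\beta\theta^ja_j$ over $j$ and integrating over $v$ gives
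\[
\sum_{t\ge1}C_\infty(t)=\frac{q}{2p}\int_0^p\bigl[v^3-pv(1-v)-v^2(p-v)\bigr]dv=-\frac{p^2q^2}{4}.
\]
This is exactly compensated by the second term of Eq.~(\ref{main}), whose sum over $t$ tends to
$p^2q^2/4$. It also shows that $C_\infty(t)$ takes both signs when $p>1/2$.

The avalanches, which a single threshold cannot detect, can be recovered from two. In the limit
$L\to\infty$, the time $\tau^\infty_1$ is the time that the walk of Ref.~\cite{anteneodo} takes to go
from $1$ to $0$, that is, the duration of an avalanche at threshold $1-v$. In the same limit
$\sum_i\theta^iT_{ij}=\theta^j-qv\one\{j=1\}$. The sum $\sum_j\theta^j\Pr(\tau^\infty_j=t)$
therefore equals $qv$ at $t=1$, and it decreases by $qv\Pr(\tau^\infty_1=t)$ from $t$ to $t+1$.
With Eq.~(\ref{kinf}), this gives
\begin{equation}
\lim_{L\to\infty}K_t(u,v)=-qv\,(u-v)\,\Pr(\tau^\infty_1\ge t)\qquad(0<v<u<p).
\end{equation}

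\section{Final comments}

The executed priorities of the BQM are independent at each threshold separately, yet together they
carry the parameters of the list, the direction of time and, for $L\to\infty$, the distribution of
avalanche durations. In long lists their rank autocorrelation has a power-law tail that is positive
for $p>1/2$ and negative for $p<1/2$.

These correlations depend on the selection protocol. Suppose instead that a task of priority $x$ is
selected with probability proportional to a weight $\omega(x)>0$, with
$\int_0^1dx/\omega(x)<\infty$. This includes the rule $\omega=x^\gamma$ of Ref.~\cite{barabasi} for
$0\le\gamma<1$. If the old priorities are independent with density proportional to $1/\omega$, the
full list has density proportional to $\sum_i\omega(x_i)/\prod_i\omega(x_i)$. The selection
probability cancels the sum, together with the factor of the executed task. The old priorities thus
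recover their law, and the executed priority is uniform and independent of them. By the induction
of Sec.~\ref{sec:one}, the entire steady output is independent. This protocol is what independent
escape at heterogeneous rates becomes when time is counted in events, and V\'azquez~\cite{atoms} has
discussed how to distinguish that mechanism from a priority queue. Theorem~\ref{th:two} offers a
test which needs only the priorities of consecutive executed tasks.

Some questions remain open. We have no closed form for $K_t(u,v)$ with $u<v$ at general finite $L$.
The error term of Theorem~\ref{th:main} does not resolve lags $t\gg L$, nor the crossover from the
$t^{-2}$ law to the $1/L$ term at $p=1/2$. Our estimates also keep $p$ fixed, so the joint limit
with $p\to1$ requires a separate analysis.

\end{document}
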